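# Sharp Counterfactual Bounds under Monotone Noise of Unknown Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactuals of a continuous outcome are point identified when the outcome is an increasing function of one latent noise variable. Melnychuk, Frauen and Feuerriegel dropped both the scalar noise and the monotonicity, and found that the bounds become non-informative. We ask what remains identified if only the scalar noise is dropped, so that the outcome increases in each of an unknown number of independent noises. We derive sharp bounds on the distribution of the individual treatment effect, also conditionally on an interval of factual outcomes. The upper bound is the least total area of a family of rectangles, and it remains sharp over all positively quadrant dependent laws. We then determine the largest probability of harm compatible with a given Mann–Whitney parameter. It is at most $e$ times that parameter, and $e$ is optimal. The exact curve comes from a delay differential equation. It shows that a treatment must benefit the majority once it wins more than about 78.8% of comparisons between independent subjects, and that this threshold is best possible. Finally, no finite number of noises yields the full ignorance interval, even for two shifted normal distributions.

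## 1 Introduction

*Would this patient have done better without the drug? What fraction of patients does the drug harm?* Such counterfactual questions concern the joint law of the potential outcomes $(Y_0,Y_1)$. An experiment reveals only the marginal distribution functions $F_0,F_1$. Any answer therefore rests on assumptions about the structural causal model (SCM).

Bijective generation mechanisms (BGMs) [18] achieve point identification through two assumptions: (i) the latent noise is scalar, and (ii) the outcome is monotone in the noise. Melnychuk, Frauen and Feuerriegel [17] object to (i), since a disease has many latent causes. They allow $d$-dimensional noise and prove that expected counterfactual outcomes then have non-informative bounds. They set (ii) aside for lack of a standard notion of monotonicity in several variables, and bound the curvature of level sets instead.

In this paper, we drop (i) and keep (ii), read coordinate by coordinate. A risk factor that is bad for an untreated patient must then not be good for a treated one. The number of factors, their strength and their interactions with each other and with the treatment are otherwise free. We ask: **what does monotonicity identify when the number of noises is unknown?**

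For the probability of harm, the answer is

$$
\sup \mathbb P(Y_1\le Y_0)=\inf_{-\infty=t_0<t_1<\dots<t_{n+1}=\infty}\ \sum_{i=1}^{n+1}\bigl(1-F_0(t_{i-1})\bigr)F_1(t_i),\tag{1}
$$

where $n\geq0$ is arbitrary. A single threshold gives the assumption-free bound of Makarov [15]. Monotonicity allows any number of thresholds, and it implies nothing stronger.

Our **main contributions** are as follows.

1. We prove (1), along with its versions for lower bounds, arbitrary effect sizes and factual evidence (Theorem 1). The same formulas are sharp under positive quadrant dependence.
2. We find the exact worst-case probability of harm as a function of the Mann–Whitney parameter (Theorem 2). This gives the optimal constant $e$ and the exact threshold for Hand's paradox [11].
3. We show that every fixed latent dimension gives a strictly narrower interval, already for normal outcomes (Theorem 3).

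## 2 Related Work

**(1) Bounds from the marginals.** Sharp bounds on the distribution of a sum or difference are due to Makarov [15] and Rüschendorf [19]. Fan and Park [6] developed them for treatment effects. Williamson and Downs [20] improved the bounds on a sum by using a lower bound on the copula. Positive dependence of $(Y_0,Y_1)$ gives an *upper* bound on the copula of $(-Y_0,Y_1)$, so their improvement does not apply to $Y_1-Y_0$. Monotone treatment response, $Y_1\ge Y_0$, is a different assumption from ours; see [2] for recent bounds.

**(2) Positive dependence.** The closest work is by Frandsen and Lefgren [8], who assume that the potential outcomes are stochastically increasing in each other. This is stronger than our assumption: conditional quantiles represent such a law with two monotone noises. Cui and Han [3] consider several notions of positive dependence, motivate them by a monotone latent variable, and compute bounds by an approximating linear program.

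Increasing functions of independent variables are associated [12, 5], and hence positively quadrant dependent [14]. Kahn [13] and Gladkov [9] showed that they obey further inequalities. A bound that is sharp under positive dependence therefore need not be sharp for monotone SCMs.

**(3) Harm and the Mann–Whitney parameter.** Hand [11] observed that a treatment can win most comparisons between independent subjects and still harm most individuals. Fay et al. [7] study bounds relating the two quantities. For ordinal outcomes, Mandel and Rodan [16] show that bounds based on independence can fail even under strong notions of positive dependence.

**Research gap.** We know of no earlier formula for the sharp bounds under monotone multi-dimensional noise or under positive quadrant dependence. Nor do we know of a sharp bound on how far the independence calculation can fail.

## 3 Partial Counterfactual Identification under Monotone Noise

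### 3.1 Preliminaries

**SCMs.** We use the class $\mathfrak B(C^k,d)$ of [17], with $0\le k\le\infty$ fixed. The noise $U$ is uniform on $(0,1)^d$ and independent of the binary treatment. The potential outcomes are $Y_a=f_a(U)$ with $f_0,f_1\in C^k$. The observational distribution functions $F_a$ are continuous, and their quantile functions are $C^k$ on $(0,1)$. The *ranks* $R_a=F_a(Y_a)$ are then uniform. Larger outcomes are better, and $\Phi$ denotes the standard normal distribution function.

**Definition 1 (Monotone noise).** The class $\mathfrak M_d$ consists of the SCMs in $\mathfrak B(C^k,d)$ that induce $F_0,F_1$ and whose functions $f_0,f_1$ are nondecreasing in every coordinate. We write $\mathfrak M=\bigcup_d\mathfrak M_d$.

The class $\mathfrak M_1$ is the increasing BGM. By the Harris inequality [12, 5], bounded nondecreasing functions of independent variables have nonnegative covariance. Every SCM in $\mathfrak M$ therefore satisfies *positive quadrant dependence* (PQD):

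$$
\mathbb P(R_0>r,\ R_1\le q)\le(1-r)\,q\qquad(r,q\in[0,1]).\tag{2}
$$

**Task.** For a nondecreasing $\beta:[0,1]\to[0,1]$ and $0\le p<p'\le1$, we bound

$$
\Theta=\mathbb P\bigl(p<R_0\le p',\ R_1\le\beta(R_0)\bigr).
$$

The main case is $\beta(r)=F_1(F_0^{-1}(r)+\delta)$, extended to the endpoints by limits. Then $\Theta/(p'-p)$ is the probability that $Y_1-Y_0\le\delta$ for an untreated subject whose factual rank lies in $(p,p']$. The *ignorance interval* of a query runs from its infimum to its supremum over a class of SCMs.

### 3.2 Sharp Bounds

**Example 1 (Three noises).** Let $Y_0\sim\mathrm{Unif}(0,1)$ and $Y_1\sim\mathrm{Unif}(\tau,1+\tau)$, with $0<\tau<1$. The increasing BGM gives $\mathbb P(Y_1\le Y_0)=0$, and independence gives $(1-\tau)^2/2$. Makarov's upper bound is $1-\tau$. Now take the nondecreasing functions

$$
f_0=\begin{cases}u_1,&u_1\le\tau,\\ \tau+(1-\tau)u_3,&u_1>\tau,\end{cases}
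\qquad
f_1=\begin{cases}\tau+(1-\tau)u_3,&u_2\le1-\tau,\\ \tau+u_2,&u_2>1-\tau.\end{cases}
$$

They have the required marginals and give $\mathbb P(Y_1\le Y_0)=(1-\tau)^2$. This is optimal by (2), since the event lies in the quadrant $\{Y_0>\tau,\ Y_1\le1\}$. Their discontinuities and ties can be removed at arbitrarily small cost, as Theorem 1 shows.

In general, several quadrants are needed.

**Definition 2 (Cover value).** A *chain* is a sequence $p=r_0\le r_1\le\dots\le r_n\le p'$ with $n\ge0$. Its *cost* is

$$
\sum_{i=1}^n(1-r_{i-1})\,\beta(r_i)+(p'-r_n).
$$

We write $V(\beta;p,p')$ for the infimum of the costs, and $V(\beta)=V(\beta;0,1)$.

The cost is the total area of a cover of the event by one strip and by rectangles anchored at the corner $(1,0)$. Thus (2) gives $\Theta\le V(\beta;p,p')$. Three lemmas prove that this is sharp. They turn the covering problem into a convex function, the convex function into a coupling, and the coupling into an SCM. All proofs are in Appendix A.

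**Lemma 1 (Convex potential).** *There is a nondecreasing $\sigma:[0,1]\to[0,1]$ such that $M(r)=\int_0^r\sigma$ satisfies $M(p)=0$, $M(p')\ge V(\beta;p,p')$, and*

$$
M(r)\le M(s)+(1-s)\beta(r)\qquad(s\in[0,1],\ r\in[p,p']).\tag{3}
$$

**Lemma 2 (Extremal coupling).** *For this $\sigma$, there are uniform variables $R_0^*,R_1^*$ with*

$$
\mathbb P(R_1^*\le q\mid R_0^*>r)=\Bigl(q-\frac1{1-r}\int_0^r(\sigma(s)-q)_+\,ds\Bigr)_+\qquad(0\le r<1).\tag{4}
$$

*They satisfy $\Theta\ge V(\beta;p,p')$.*

This coupling starts from independent ranks and rearranges the mass below the graph of $\sigma$ comonotonically. The right side of (4) is nonincreasing in $r$. Laws with that property are called *right tail increasing*. Esary and Proschan [4] proved that they are associated. We need a stronger, constructive statement.

**Lemma 3 (Realization by monotone noise).** *Let $R_0^*,R_1^*$ be uniform, with $\mathbb P(R_1^*\le q\mid R_0^*>r)$ nonincreasing in $r$ for every $q$. Let $0=x_0<\dots<x_N=1$ and $J_i=(x_{i-1},x_i]$. There are nondecreasing $\rho_0,\rho_1:(0,1)^{N+1}\to[0,1]$ such that both $\rho_a(U)$ are uniform and, for all $i$ and $q$,*

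$$
\mathbb P(\rho_0(U)\in J_i,\ \rho_1(U)\le q)=\mathbb P(R_0^*\in J_i,\ R_1^*\le q).
$$

**Theorem 1 (Sharp bounds).** *Put $\tilde\beta(r)=1-\beta(1-r)$. The ignorance interval of $\Theta$ over $\mathfrak M$ is*

$$
\bigl[\,p'-p-V(\tilde\beta;1-p',1-p),\ \ V(\beta;p,p')\,\bigr].
$$

*The interval is the same over all PQD laws. It is also the same if $R_1\le\beta(R_0)$ is replaced by $R_1<\beta(R_0)$. For $n\ge2$, the endpoints over $\mathfrak M_{n+5}$ are within $(2\log n+1)/n$ of these values.*

Theorem 1 has several implications. (1) Substituting $t_i=F_0^{-1}(r_i)$ gives Eq. (1), since every sum there is a valid upper bound by PQD. (2) On a grid of quantiles, $V$ is the length of a shortest path in a directed acyclic graph. No generative model has to be trained. (3) Smoothness of the mechanisms adds no information. Neither does association, which lies between monotone noise and PQD.

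We can also bound the query of [17], the expected counterfactual outcome of the untreated, when the evidence is an interval.

**Corollary 1 (Expected counterfactual outcome).** *Suppose $\mathbb E|Y_1|<\infty$. For every $d\ge3$, the ignorance interval of $\mathbb E(Y_1\mid p<R_0\le p')$ over $\mathfrak M_d$ is*

$$
\Bigl[\ \mathbb E\Bigl(Y_1\Bigm|R_1\le\frac{p'-p}{1-p}\Bigr),\ \ \mathbb E\Bigl(Y_1\Bigm|R_1\ge\frac p{p'}\Bigr)\Bigr].
$$

These bounds are informative for every evidence interval. They widen to the whole support as the interval shrinks to an interior point.

## 4 Harm and the Mann–Whitney Parameter

Let $Y_0'\sim F_0$ and $Y_1'\sim F_1$ be independent. The Mann–Whitney parameter

$$
m=\mathbb P(Y_1'\le Y_0')=\int_0^1F_1(F_0^{-1}(r))\,dr
$$

is identified and widely reported. We now determine the largest probability of harm that it permits.

For $1/e<\mu\le1$, let $\varphi=\varphi_\mu$ solve

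$$
\varphi(s)=1\quad(s\le0),\qquad\varphi'(s)=-\mu\,\varphi(s-1)\quad(s>0).\tag{5}
$$

Explicitly, $\varphi(s)=1+\sum_{j\ge1}(-\mu)^j(s-j+1)_+^j/j!$. It is classical that every solution of the differential equation in (5) has arbitrarily large zeros when $\mu>1/e$ [10]. Let $T=T_\mu\ge1$ be the first zero of $\varphi$. Define

$$
m_\mu=\mu\int_0^T\varphi(s-1)\varphi(T-s)\,ds,\qquad
h_\mu=\mu\int_0^T\varphi(s-1)\varphi(T-s-1)\,ds,
$$

$$
\Gamma(m)=\inf_{1/e<\mu\le1}\Bigl\{h_\mu+\frac{m-m_\mu}{\mu}\Bigr\}.
$$

**Theorem 2 (Exact harm curve).** *Every SCM in $\mathfrak M$, and every PQD law, satisfies*

$$
\mathbb P(Y_1\le Y_0)\le\Gamma(m)\le e\,m.
$$

*Every $m\in(0,1/2]$ equals $m_\mu$ for some $\mu$, and then $\Gamma(m)=h_\mu$. For each such $m$ there are marginals with $C^1$ quantile functions and Mann–Whitney parameter $m$ for which, with $k=1$,*

$$
\sup_{\mathfrak M}\mathbb P(Y_1<Y_0)=\Gamma(m).
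$$

*Moreover, $\Gamma(m)/m\to e$ as $m\downarrow0$.*

The table compares $\Gamma$ with the worst cases under one monotone noise and under no assumption (see Appendix A.4). The entries for $\Gamma$ are rounded values of the piecewise polynomial integrals above.

| $m$ | One monotone noise: $1-\sqrt{1-2m}$ | Any number of monotone noises: $\Gamma(m)$ | No assumption: $\sqrt{2m}$ |
|---|---|---|---|
| $\to0$ | $\sim m$ | $\sim e\,m$ | $\sqrt{2m}$ |
| 0.146 | 0.16 | 0.35 | 0.54 |
| 0.212 | 0.24 | 0.50 | 0.65 |
| 0.246 | 0.29 | 0.57 | 0.70 |
| 0.381 | 0.51 | 0.83 | 0.87 |
| 0.5 | 1 | 1 | 1 |

**Hand's paradox.** The function $\Gamma$ is strictly increasing, and it equals $1/2$ at $m^*\approx0.212$. If the win probability $1-m$ exceeds $1-m^*\approx0.788$, every monotone SCM benefits a majority. For every win probability in $[1/2,1-m^*)$, some monotone SCM strictly harms a majority. The corresponding thresholds are $5/8$ with one noise and $7/8$ without assumptions.

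**Normal outcomes.** Let $Y_0\sim N(0,1)$ and $Y_1\sim N(\tau,1)$ with $\tau>0$. Makarov's bound is $2\Phi(-\tau/2)$, while Theorem 2 gives $e\,\Phi(-\tau/\sqrt2)$. For large $\tau$, the exponent of decay doubles from $\tau^2/8$ to $\tau^2/4$. At $\tau=3$, the bound falls from about $0.134$ to about $0.046$.

## 5 No Finite Latent Dimension Suffices

For their curvature model, the authors of [17] recommend $d=2$. Under monotone noise, three dimensions suffice for the expectation in Corollary 1. For the probability of harm, no dimension suffices in general.

**Theorem 3 (Strict gap in every dimension).** *Let $\beta$ be nondecreasing and continuous, positive on $(0,1]$, and such that $\liminf_{r\downarrow0}\beta(r)/r=0$. Then, for every $d$,*

$$
\sup_{\mathfrak M_d}\mathbb P(R_1\le\beta(R_0))<\sup_{\mathfrak M}\mathbb P(R_1\le\beta(R_0)).
$$

*In particular, this holds for $\mathbb P(Y_1\le Y_0)$ when $Y_0\sim N(0,1)$ and $Y_1\sim N(\tau,1)$ with $\tau>0$.*

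The reason is that the optimal cover has infinitely many rectangles. Each one forces equality in the Harris inequality, and each equality requires a different set of noise variables. A monotone generative model of fixed latent dimension therefore understates the worst-case harm, however well it is optimized. By Theorem 1, the best model of dimension $d$ falls short by $O(\log d/d)$.

## 6 Discussion

**Scope.** The bounds apply to any Markovian SCM in which both potential outcomes are nondecreasing functions of independent real noises. This includes networks with monotone mediators. With pretreatment covariates, they apply within each stratum. Theorem 1 and the inequality in Theorem 2 also cover outcomes with atoms, if discontinuous mechanisms are allowed. One defines the ranks by breaking ties with two further independent noises, and the proofs use only the ranks.

**Limitations.** We do not determine the exact harm bounds for a fixed $d\ge2$, and we do not claim that the rate $\log d/d$ is optimal. The bounds on the distribution of $Y_1-Y_0$ are sharp at each point separately. Estimation from finite samples is not treated. Like the BGM assumption, monotone noise cannot be tested from $F_0,F_1$.

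**Conclusion.** Monotonicity retains substantial identifying power without scalar noise. Allowing arbitrarily many latent causes keeps the worst-case probability of harm linear in the Mann–Whitney parameter. It raises the leading constant from $1$ to $e$.

## Appendix A: Proofs

### A.1 The extremal construction

**Proof of Lemma 1.** Write $V=V(\beta;p,p')$. For $r\in[p,p']$, let $L(r)$ be the infimum of $\sum_i(1-r_{i-1})\beta(r_i)$ over chains ending at $r$. Then $L(p)=0$.

The function $L$ is nondecreasing. Indeed, in a chain ending beyond $r$, we can replace the first point that is at least $r$ by $r$ and delete the later points. This does not increase the sum. For $r,s\in[p,p']$ we have

$$
L(r)\le L(s)+(1-s)\beta(r),\qquad V\le L(s)+p'-s.\tag{6}
$$

The first inequality follows by appending $r$ when $s\le r$, and by monotonicity otherwise. The second follows from the definition of $V$.

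For $s\in[0,1]$, define

$$
M(s)=\max\Bigl\{0,\ \ V-p'+s,\ \ \sup_{r\in[p,p']}\bigl[L(r)-(1-s)\beta(r)\bigr]\Bigr\}.
$$

This is a supremum of affine functions with slopes in $[0,1]$. So $M$ is convex, nondecreasing and 1-Lipschitz, and $M(p')\ge V$. By (6), $M\le L$ on $[p,p']$. In particular $M(0)=M(p)=0$, so $M(r)=\int_0^r\sigma$ for a nondecreasing $\sigma$ with values in $[0,1]$. Finally, for $r\in[p,p']$ and $s\in[0,1]$,

$$
M(r)\le L(r)\le M(s)+(1-s)\beta(r),
$$

where the last step is the definition of $M(s)$. ∎

**Proof of Lemma 2.** Let $R,Q$ be independent and uniform, and let $D=\{Q\le\sigma(R)\}$. For $q\in[0,1]$, choose $s_q$ such that $\sigma\le q$ on $[0,s_q)$ and $\sigma\ge q$ on $(s_q,1]$. Put

$$
K(q)=\int_0^1\min\{q,\sigma(s)\}\,ds=M(s_q)+(1-s_q)q.\tag{7}
$$

The function $K$ is continuous and nondecreasing, with $K(1)=M(1)$. Hence $\psi(r)=\min\{q:K(q)\ge M(r)\}$ is well defined. Moreover, $\psi(r)\le q$ if and only if $M(r)\le K(q)$.

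Set $R_0^*=R$. Set $R_1^*=\psi(R)$ on $D$, and $R_1^*=Q$ outside $D$. Then

$$
\begin{aligned}
\mathbb P(R_0^*>r,\ R_1^*\le q)
&=\int_r^1\sigma(s)\mathbf 1\{M(s)\le K(q)\}\,ds+\int_r^1(q-\sigma(s))_+\,ds\\
&=(K(q)-M(r))_++\int_r^1(q-\sigma(s))_+\,ds.
\end{aligned}
$$

By (7), this equals $(1-r)q$ if $r\le s_q$. If $r\ge s_q$, it equals $\bigl((1-r)q-\int_{s_q}^r(\sigma-q)\bigr)_+$. This proves (4). Taking $r=0$ shows that $R_1^*$ is uniform.

For $r\in(p,p']$, apply (3) with $s=s_{\beta(r)}$. It gives $M(r)\le K(\beta(r))$, that is, $\psi(r)\le\beta(r)$. Therefore

$$
\Theta\ge\mathbb P(D,\ p<R\le p')=M(p')-M(p)\ge V(\beta;p,p').\qquad∎
$$

**Proof of Lemma 3.** Let $G_i$ be the distribution function of $R_1^*$ given $R_0^*>x_{i-1}$. Let $H_i$ be its distribution function given $R_0^*\in J_i$. All of these are continuous, since $R_1^*$ has no atoms. Put $\eta_i=(x_i-x_{i-1})/(1-x_{i-1})$. Then $\eta_N=1$, $G_N=H_N$, and

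$$
G_i=\eta_iH_i+(1-\eta_i)G_{i+1}\qquad(i<N).\tag{8}
$$

By assumption $G_i\ge G_{i+1}$, and so $H_i\ge G_{i+1}$. Write $H_i^{-1}(v)=\min\{q\in[0,1]:H_i(q)\ge v\}$. The map $\pi_i=H_i^{-1}\circ G_{i+1}$ is nondecreasing, satisfies $\pi_i(q)\le q$, and pushes $G_{i+1}$ forward to $H_i$.

Define, from $i=N$ down to $i=1$,

$$
X_N=H_N^{-1}(u_{N+1}),\qquad
X_i=\begin{cases}\pi_i(X_{i+1}),&u_i\le\eta_i,\\ X_{i+1},&u_i>\eta_i.\end{cases}
$$

By induction, $X_i$ is a nondecreasing function of $u_i,\dots,u_{N+1}$. By (8), it has law $G_i$. Set

$$
\rho_1=X_1,\qquad\rho_0=\min\{x_{i-1}+(1-x_{i-1})u_i:\ i\le N,\ u_i\le\eta_i\}.
$$

Both functions are nondecreasing. The law of $\rho_1$ is $G_1$, which is uniform.

The event $\{\rho_0\in J_i\}$ says that $i$ is the first index with $U_i\le\eta_i$. It has probability $x_i-x_{i-1}$, and given this event $\rho_0$ is uniform on $J_i$. So $\rho_0$ is uniform. The event depends only on $U_1,\dots,U_i$. On it, $\rho_1=\pi_i(X_{i+1})$ if $i<N$, and $\rho_1=X_N$ if $i=N$. In both cases the conditional law of $\rho_1$ is $H_i$. ∎

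**Lemma 4 (Smoothing).** *Let $\rho_0,\rho_1:(0,1)^{d-1}\to[0,1]$ be nondecreasing with uniform laws. There are SCMs in $\mathfrak M_d$ whose ranks converge in probability to $(\rho_0,\rho_1)$.*

*Proof.* Mollify $\rho_a$ in the coordinates $\Phi^{-1}(u_j)$. This gives bounded, nondecreasing $C^\infty$ functions $\rho_a^\varepsilon$ that converge to $\rho_a$ almost everywhere. Put $g_a^\varepsilon=\rho_a^\varepsilon+\varepsilon\Phi^{-1}(u_d)$, and let $\Lambda_a^\varepsilon$ be the distribution function of $g_a^\varepsilon(U)$.

As a Gaussian convolution, $\Lambda_a^\varepsilon$ is $C^\infty$ and strictly increasing. It converges uniformly to the uniform distribution function, because that limit is continuous. Thus $\Lambda_a^\varepsilon\circ g_a^\varepsilon$ is smooth, nondecreasing and exactly uniform, and it converges to $\rho_a$ in probability. Take $f_a=F_a^{-1}\circ\Lambda_a^\varepsilon\circ g_a^\varepsilon$. ∎

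### A.2 Theorem 1 and Corollary 1

**Proof of Theorem 1.** In Steps 1–3, $V(\cdot)$ stands for $V(\cdot\,;p,p')$.

*Step 1 (validity).* For any chain, the event defining $\Theta$ lies in

$$
\bigcup_{i=1}^n\{R_0>r_{i-1},\ R_1\le\beta(r_i)\}\ \cup\ \{r_n<R_0\le p'\}.
$$

By (2), $\Theta\le V(\beta)$ for every PQD law.

*Step 2 (rounding).* Fix $n\ge2$. Put $\lambda=1-(\log n)/n$ and $z_j=1-(1-p)\lambda^j$ for $0\le j\le n$. For $r>p$, let $\underline r$ be the largest $z_j$ strictly below $r$. For $r\le p$, let $\underline r=r$. The function $\beta_n(r)=\beta(\underline r)$ is nondecreasing and at most $\beta$. For $p\le r\le z_n$,

$$
1-\underline r\le(1-r)/\lambda,\qquad r-\underline r\le1-\lambda.
$$

Take a chain $r_0,\dots,r_l$. Stop it at its first point beyond $z_n$, if there is one, and replace each remaining $r_i$ by $\underline{r_i}$. Each rectangle term of the new chain, evaluated with $\beta$, is at most $1/\lambda$ times the corresponding old term, evaluated with $\beta_n$.

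If the chain had a point beyond $z_n$, the new final term is at most $\lambda^n\le1/n$. Otherwise it is at most $p'-r_l+1-\lambda$. Hence $V(\beta)\le V(\beta_n)/\lambda+(1-\lambda)+1/n$. Since $V(\beta)\le1$,

$$
V(\beta_n)\ge V(\beta)-\frac{2\log n+1}{n}.\tag{9}
$$

*Step 3 (realization).* Fix $0<\varepsilon<1$. Apply Lemmas 1 and 2 to $(1-\varepsilon)\beta_n$, whose cover value is at least $(1-\varepsilon)V(\beta_n)$. Then apply Lemma 3 with the grid $\{0,z_0,\dots,z_n,p',1\}$, which has at most $n+3$ cells.

The event in question depends only on the cell of $R_0$ and on $R_1$. We therefore obtain nondecreasing functions $\rho_0,\rho_1$ of $n+4$ noises, with uniform laws, such that

$$
\mathbb P\bigl(p<\rho_0\le p',\ \rho_1\le(1-\varepsilon)\beta_n(\rho_0)\bigr)\ge(1-\varepsilon)V(\beta_n).
$$

Almost surely, $\rho_1>0$ and $\rho_0$ is not a grid point. So the same lower bound holds for the probability of the open set

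$$
O=\{(r,q):\ p<r<p',\ r\text{ is not a grid point},\ q<\beta_n(r)\}.
$$

Apply Lemma 4 and the portmanteau theorem to $O$, and let $\varepsilon\downarrow0$. This gives

$$
\sup_{\mathfrak M_{n+5}}\mathbb P\bigl(p<R_0\le p',\ R_1<\beta(R_0)\bigr)\ge V(\beta_n).
$$

Together with (9) and Step 1, this proves all claims about the upper endpoint.

*Step 4 (lower endpoint).* The reflection $\tilde R_a=1-R_a$ preserves PQD. It also preserves monotone representations, through $\rho_a(u)\mapsto1-\rho_a(\mathbf 1-u)$. Up to a null set,

$$
\{p<R_0\le p',\ R_1>\beta(R_0)\}=\{1-p'<\tilde R_0\le1-p,\ \tilde R_1<\tilde\beta(\tilde R_0)\}.
$$

The same identity holds with both strict comparisons to $\beta$ and $\tilde\beta$ made weak. Apply Steps 1–3 to the right side, reflecting back before smoothing, and subtract from $p'-p$. ∎

**Proof of Corollary 1.** Put $w=(p'-p)/(1-p)$. By (2),

$$
\mathbb P(R_1\le q\mid p<R_0\le p')\le q/w.
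$$

So the conditional law of $R_1$ stochastically dominates $\mathrm{Unif}(0,w)$, which gives the lower bound.

For sharpness, take $\rho_1=u_2$, and let $\rho_0$ be the rank of the nondecreasing, atomless variable

$$
u_1+\mathbf 1\{u_1>p\}+\mathbf 1\{u_1>p,\ u_2>w\}.
$$

Then $\{p<\rho_0\le p'\}=\{u_1>p,\ u_2\le w\}$ almost surely, so equality holds. Lemma 4 gives approximating SCMs in $\mathfrak M_3$. Their conditional expectations converge, because $Y_1$ has a fixed integrable law. Reflection gives the upper bound, and unused noises extend the result to $d>3$. ∎

### A.3 Theorem 2

We average over randomly shifted chains. This device is familiar from randomized online bidding, where geometric chains give the ratio $e$ [1]. Here, Eq. (5) supplies chains that are optimal for each value of $m$.

**Proof.** The function $\varphi$ decreases strictly from $1$ to $0$ on $[0,T]$. Put $\gamma_\mu=\int_{T-1}^T\varphi$.

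*Step 1 (upper bound).* Let $\beta$ be nondecreasing with $\int_0^1\beta=m$. For $\theta\in(0,1)$, put $s_i=\theta+i-1$, and let $n$ be the last index with $s_n\le T$. The points $r_i=1-\varphi(s_i)$, $0\le i\le n$, form a chain starting at $0$. Its cost is

$$
\sum_{i=1}^n\varphi(s_i-1)\,\beta(1-\varphi(s_i))+\varphi(s_n).
$$

As $\theta$ ranges over $(0,1)$, the points $s_1,\dots,s_n$ together sweep $(0,T)$ once, and $s_n$ sweeps $(T-1,T)$ once, up to finitely many points. The average cost is therefore

$$
\int_0^T\varphi(s-1)\,\beta(1-\varphi(s))\,ds+\gamma_\mu=\frac m\mu+\gamma_\mu.\tag{10}
$$

Here we substituted $r=1-\varphi(s)$ and used (5). Thus $V(\beta)\le m/\mu+\gamma_\mu$.

*Step 2 (extremal marginals).* Put $b(t)=\varphi(T-t)$ for $t\geq0$. Then $b$ is nondecreasing, $b(0)=0$, and $b=1$ on $[T,\infty)$. Also $b'(t)=\mu b(t+1)$ on $(0,T)$. Define $\beta_\mu$ by

$$
\beta_\mu(1-\varphi(s))=b(s)\qquad(0\le s\le T).
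$$

It maps $[0,1]$ onto itself, with the continuous positive derivative $b(s+1)/\varphi(s-1)$. Its integral is $m_\mu$. We take $F_0$ uniform on $[0,1]$ and $F_1=\beta_\mu$.

For $s,t\in[0,T]$, put

$$
W(t)=\mu\int_0^t\varphi(x-1)b(x+1)\,dx,\qquad\Delta(s,t)=\varphi(s)b(t)-W(t)+W(s).
$$

Then $W(T)=h_\mu$, and

$$
\partial_s\Delta=\mu\varphi(s-1)\,[b(s+1)-b(t)],\qquad
\partial_t\Delta=\mu b(t+1)\,[\varphi(s)-\varphi(t-1)].
$$

The first formula shows that $s=(t-1)_+$ minimizes $\Delta(\cdot,t)$. The two formulas together show that $\Delta((t-1)_+,t)$ is constant in $t$. Its value is $\Delta(0,0)=0$. Hence $\Delta\ge0$, with equality at $s=(t-1)_+$. The first formula also gives $\Delta(s,T)=0$ for all $s\in[T-1,T]$.

Write any chain as $r_i=1-\varphi(t_i)$ with $0=t_0\le\dots\le t_n\le T$, and set $t_{n+1}=T$. Its cost for $\beta_\mu$ is

$$
\sum_{i=1}^{n+1}\varphi(t_{i-1})b(t_i)=h_\mu+\sum_{i=1}^{n+1}\Delta(t_{i-1},t_i)\ge h_\mu.
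$$

Every chain from Step 1 gives equality. With (10), we conclude that

$$
V(\beta_\mu)=h_\mu=m_\mu/\mu+\gamma_\mu.\tag{11}
$$

So $\Gamma(m)=\inf_\mu\{m/\mu+\gamma_\mu\}$, and Step 1 gives $V(\beta)\le\Gamma(m)$. Applying this to $\beta_\mu$ shows that $\Gamma(m_\mu)=h_\mu$. Theorem 1 turns these statements into the claimed bound and its sharpness.

*Step 3 (range and limit).* The function $\varphi_\mu(s)$ is jointly continuous in $(\mu,s)$. Its first zero is simple, since $\varphi'(T)=-\mu\varphi(T-1)<0$. Hence $T_\mu$ and $m_\mu>0$ are continuous in $\mu$. At $\mu=1$ we have $T=1$ and $m_1=1/2$.

For $\mu=1/e$, the solution of (5) has no zero. To see this, put $v=-\varphi'/\varphi$ for $s>0$, as long as $\varphi$ is positive. Then

$$
v(s)=\exp\Bigl(-1+\int_{(s-1)_+}^s v\Bigr),\qquad v(0+)=1/e.
$$

At a first point where $v=1$, the integral would be below $1$, which is impossible. So $v<1$ and $\varphi(s)\ge e^{-s}$ for all $s\geq0$. By continuity, $T_\mu\to\infty$ as $\mu\downarrow1/e$.

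On $(0,T)$ we have $\varphi'\le-\mu\varphi$. Thus $\varphi(s)\le e^{-\mu s}$ for all $s\le T$, which gives

$$
\gamma_\mu\le e^{-\mu(T-1)},\qquad m_\mu\le\mu Te^{-\mu(T-1)}.
$$

Both tend to $0$ as $\mu\downarrow1/e$. Consequently $\Gamma(m)\le em$, and $m_\mu$ takes every value in $(0,1/2]$.

Finally, $m_\mu\to0$ forces $\mu\to1/e$, by continuity and positivity. Eq. (11) gives $\Gamma(m_\mu)/m_\mu\ge1/\mu$. Hence $\Gamma(m)/m\to e$. ∎

### A.4 The comparison columns in Section 4

Write $h=\mathbb P(Y_1\le Y_0)$ and $\beta=F_1\circ F_0^{-1}$.

With one monotone noise, $h$ is the measure of $S=\{r:\beta(r)\ge r\}$. If $q\le r$ and at least one of $q,r$ lies in $S$, then $q\le\beta(r)$. Hence $m\ge(1-(1-h)^2)/2$. Equality is approached as $\beta$ decreases to $\min\{r,h\}$.

Without assumptions, $h\le\beta(r)+1-r$ for every $r$, and so $m\ge h^2/2$. Equality holds for the marginals of Example 1 with $\tau=1-h$, coupled so that $Y_0=Y_1$ on their common support.

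### A.5 Theorem 3

**Proof.** Suppose that the supremum over some $\mathfrak M_d$ equals $V=V(\beta)$.

*Step 1 (an optimizer).* The nondecreasing functions $(0,1)^d\to[0,1]$ form a compact subset of $L^1$, by Helly selection. So the ranks of a maximizing sequence have a subsequential limit $(\rho_0,\rho_1)$, nondecreasing and with uniform marginals. Since $\beta$ is continuous, the set $\{q\le\beta(r)\}$ is closed. The portmanteau theorem and Step 1 of the proof of Theorem 1 give $\mathbb P(S)=V$ for $S=\{\rho_1\le\beta(\rho_0)\}$.

Define the increasing events $\mathcal U_r=\{\rho_0>r\}$ and the decreasing events $\mathcal D_r=\{\rho_1\le\beta(r)\}$.

*Step 2 (infinitely many equalities).* Deleting repeated points from a chain and appending the point $1$ does not increase its cost. So we may use chains $0=r_0<\dots<r_n=1$. The events $S\cap\{r_{i-1}<\rho_0\le r_i\}$ and $\mathcal U_{r_i}\cap\mathcal D_{r_i}$ are disjoint subsets of $\mathcal U_{r_{i-1}}\cap\mathcal D_{r_i}$. Therefore

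$$
\text{cost}-V\ \ge\ \sum_i\bigl[\mathbb P(\mathcal U_{r_{i-1}})\mathbb P(\mathcal D_{r_i})-\mathbb P(\mathcal U_{r_{i-1}}\cap\mathcal D_{r_i})\bigr]+\sum_i\mathbb P(\mathcal U_{r_i}\cap\mathcal D_{r_i}).\tag{12}
$$

Every term on the right is nonnegative.

Choose chains whose costs tend to $V$. Pass to a subsequence that converges in the Hausdorff metric to a closed set $Z$ containing $0$ and $1$. Each chain point in $[\varepsilon,1-\varepsilon]$ contributes at least $\varepsilon\beta(\varepsilon)>0$ to the cost. So $Z$ is locally finite in $(0,1)$.

Consecutive points $r<r'$ of $Z$ are limits of consecutive chain points. The probabilities in (12) are continuous in their indices. Hence

$$
\mathcal U_r\text{ and }\mathcal D_{r'}\text{ are independent},\qquad\mathbb P(\mathcal U_{r'}\cap\mathcal D_{r'})=0.\tag{13}
$$

If $Z$ were finite, it would be a chain of cost at most $V$, because its terms are limits of distinct terms of the approximating chains. Let $z$ be its least positive point. Inserting $r\in(0,z)$ changes the cost by $\beta(r)-r\beta(z)$. By hypothesis this is negative for some $r$, contradicting the definition of $V$. So $Z$ has infinitely many consecutive pairs inside $(0,1)$.

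*Step 3 (counting sets of noises).* For a monotone event $\mathcal E$, let $I(\mathcal E)$ be the set of indices $j$ for which $\mathbb P(\mathcal E\mid U_j)$ is not almost surely constant. We use two standard facts.

- *The coordinates in $I(\mathcal E)$ determine $\mathcal E$ up to a null set.* If $j\notin I(\mathcal E)$, the sections of $\mathcal E$ at fixed $u_j$ are nested and have equal measure, so they agree almost everywhere. Averaging over $U_j$ thus leaves $\mathbf 1_{\mathcal E}$ unchanged. Do this for each such $j$.
- *If an increasing event $\mathcal U$ and a decreasing event $\mathcal D$ are independent, then $I(\mathcal U)\cap I(\mathcal D)=\varnothing$.* The Harris inequality, applied conditionally on $U_j$, gives
$$
\operatorname{Cov}(\mathbf 1_{\mathcal U},\mathbf 1_{\mathcal D^c})\ge\operatorname{Cov}\bigl(\mathbb P(\mathcal U\mid U_j),\ \mathbb P(\mathcal D^c\mid U_j)\bigr).
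$$
The right side is positive if both nondecreasing functions of $U_j$ are nonconstant.

Take two consecutive pairs of $Z$, ordered so that $0<r<r'\le s<s'<1$. By (13), $I(\mathcal U_r)$ is disjoint from $I(\mathcal D_{r'})$.

The events $\mathcal U_s$ and $\mathcal D_{r'}$ both have positive probability. Their intersection is null by (13), since $\mathcal U_s\subseteq\mathcal U_{r'}$. They are therefore dependent, so $I(\mathcal U_s)$ meets $I(\mathcal D_{r'})$. It follows that $I(\mathcal U_s)\ne I(\mathcal U_r)$.

We have found infinitely many distinct subsets of $\{1,\dots,d\}$, a contradiction.

For the normal distributions, $\beta(r)=\Phi(\Phi^{-1}(r)-\tau)$ is continuous, positive on $(0,1]$, and satisfies $\beta(r)/r\to0$ as $r\downarrow0$. ∎
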